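# Finding Directed Minimum Spanning Trees with $O(m\log^{1/3}n\,(\log\log n)^2)$ Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that a minimum spanning tree of a directed graph with $m$ edges, $n$ vertices and arbitrary real costs can be found deterministically with $O(m\log^{1/3}n\,(\log\log n)^2)$ comparisons. The model is the linear decision tree, where one query compares two linear combinations of costs and all other work is free. On sparse graphs this improves on the $O(m+n\log n)$ bound of Gabow, Galil, Spencer and Tarjan from 1986. On the way we show that directed shortest paths with nonnegative costs need only $O(m\log\log n)$ such comparisons. Neither result is a bound on running time.

## 1 Introduction

The minimum spanning tree problem has an undirected and a directed form. In the directed form we are given a root $r$ that every vertex can reach. We must pick one outgoing edge at every other vertex so that all paths lead to $r$ and the total cost is least. (Reversing the edges gives the usual minimum arborescence.) Chu and Liu [CL65] and Edmonds [Edm67] solved this problem by contraction, and Tarjan [Tar77] implemented their method in $O(m\log n)$ time. In 1986 Gabow et al. [GGST86] improved the bounds for both forms, reaching $O(m+n\log n)$ for directed graphs.

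The two histories then parted. Chazelle [Chaz00] and Pettie [Pet99] brought the undirected bound down to $O(m\,\alpha(m,n))$, and Pettie's analysis counts nothing but comparisons. Khanna, Putterman and Song [KPS26] have now shown that linearly many comparisons suffice. For the directed form, faster algorithms are known for integer costs [MTTZ06], but we know of no published improvement for real costs, even when only comparisons are counted.

One explanation is that the directed problem contains the shortest path problem. If every vertex is given a free edge to $s$, the optimal tree costs exactly the distance from $s$ to $r$. Directed shortest paths were only recently freed from sorting [DMMSY25], and the best published bounds for sparse graphs are slightly above $m\sqrt{\log n}$ [DMSY26, GZ26]. Undirected shortest paths can be found in nearly linear time [GHM26].

In this paper we study the directed problem in the decision tree model. Directed algorithms add and subtract costs, so a *comparison* will be a sign test on a rational linear combination of edge costs. The graph is known, and everything else is free.

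**Theorem 1.1** *A directed minimum spanning tree of a graph with real costs can be found deterministically with $O(m\log^{1/3}n\,(\log\log n)^2)$ comparisons.*

**Theorem 1.2** *Single-source shortest paths in a directed graph with nonnegative real costs can be found deterministically with $O(m\log\log n)$ comparisons.*

Theorem 1.1 beats [GGST86] when $m=o(n\log^{2/3}n/(\log\log n)^2)$. The uncounted work may take exponential time, and we know of no directed analogue of the transfer from decision trees to running time in [PR02].

The tree is built in $O(\log n)$ rounds, each of which contracts a shortest path ball inside every small component. Running Theorem 1.2 once per round would gain nothing. Instead we preprocess the graph so that a ball can be grown at a price proportional to its own size. Contractions spoil the preprocessing, and the exponent $1/3$ balances the price of redoing it against the price of working around the contracted vertices.

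Several ingredients are borrowed.

- Contraction of balls in rounds goes back to Lovász [Lov85]; see also Fischer and Oshman [FO19].
- Section 4 traverses a hierarchy in the manner of Thorup [Tho99], Hagerup [Hag00] and Pettie [Pet04]. It builds the hierarchy with the ball growing used for path covers by Haeupler, Jiang and Saranurak [HJS25].
- Grouping costs into bands follows Pettie and Ramachandran [PR05].
- The recursions with quotas, and the pools that feed them, are modeled on Duan et al. [DMMSY25].
- Section 8 runs Tarjan's recursion on strong components [Tar83] by means of a lemma of Miltersen [Mil26], and adapts his method of counting its executions.

## 2 Three Tools

A *plan* starts with $q$ keys at height $\lceil\log q\rceil$. A call at positive height either stops, or discards some keys and cuts the rest at their median. After a cut it recurses, one height lower, on the smaller half and then on the larger half. A call at height zero stops. Decisions may depend only on earlier cuts and on data known in advance. The *trace* lists, for every cut, the keys that took part and the side each took.

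**Lemma 2.1** [Mil26, Lemma 2] *If a plan on $q$ keys has at most $W$ possible traces, its trace can be learned deterministically with $O(q\log\log q+\log W)$ comparisons.*

Gabow's *split-findmin* structure [Gab85] maintains the least key in each interval of a sequence while intervals are split and keys are decreased. With $q$ elements and $O(q)$ operations it uses $O(q\,\alpha(q,q))$ comparisons.

A *pool* with block size $b$ stores items of distinct values in an ordered list of unsorted blocks, separated by known boundaries. An insertion finds its block by binary search. A block with more than $b$ items is split at its median. Empty blocks are removed, and neighbors holding at most $b/2$ items together are merged. Insertion into a pool of $p$ items therefore costs $O(\log(2+p/b))$ amortized comparisons. Three operations cost nothing:

- deleting a given item;
- *pulling* the first block, together with its upper boundary;
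- prepending a pool whose values are all smaller and whose block size is at most $b/2$.

## 3 Preliminaries

We first remove parallel edges. All graphs that we construct have at most $N=O(m)$ vertices and edges. Let $h=\lceil\log N\rceil$, which we assume exceeds a suitable constant, and put

$$k=h^2,\qquad \kappa=4k^2,\qquad R=2^{3h}.$$

Let $\delta$ be a power of two between $1/(128h)$ and $1/(64h)$.

Any procedure may assume that its nonnegative inputs are positive and *generic*, meaning that no nonzero combination it considers vanishes. To arrange this, add infinitesimals $\epsilon,\epsilon^2,\ldots$ to the inputs. One true comparison answers each perturbed one, and an optimal tree or path for the perturbed input is optimal for the true input. Adding a constant to all costs does not change the optimal spanning tree, so we take costs to be positive and generic.

### Contracting a ball

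We maintain a contracted graph with nonnegative costs $w$, and a spanning forest of zero-cost edges directed toward its roots. At first every vertex is a tree. Consider a tree $T$ with root $c$ that does not contain $r$. Let $\beta$ be the distance from $c$ to the nearest vertex outside $T$. The last edge on this path is the *exit*. Let $C$ be the set of vertices at distance less than $\beta$ from $c$.

The original cost of the exit occurs in $\beta$ and in no distance within $T$. This is because only edges whose ends already share a tree have contributed to the costs of other edges. By genericity $\beta>0$, and no other edge $(u,v)$ out of $C$ has $\operatorname{dist}(c,u)+w(u,v)=\beta$.

Contract $C$, and give each edge $(u,v)$ with $u\in C$ the new cost

$$\operatorname{dist}(c,u)+w(u,v)-\beta .$$

Edges for which this is negative have both ends in $C$. We call them *spent* and delete them. No cost increases, and the exit now costs zero.

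**Lemma 3.1** *An optimal tree of the contracted graph yields an optimal tree of the graph before contraction.*

**Proof:** Suppose a tree of the contracted graph leaves $C$ by $(u,v)$. Add the shortest path from $c$ to $u$, and give every other vertex of $C$ its forest edge, which stays in $C$. The result is a spanning tree that costs exactly $\beta$ more.

Conversely, take a tree of the old graph and follow its path from $c$ to $r$. Keep the last edge of this path that leaves $C$, together with all tree edges whose tails are outside $C$. This is a tree of the contracted graph. If the path leaves $C$ once, the cost falls by at least $\beta$ by the definition of the new costs. Otherwise the path up to its first departure from $C$ costs at least $\beta$ and has been dropped, while the kept edge is no dearer than before. $\square$

The *mass* of a tree is the number of ends of original edges at its vertices. In a *round with limit $\Lambda$*, every tree that has mass below $\Lambda$ and does not contain $r$ contracts its ball. We then add the exits to the forest, omitting one on each cycle. Each of these trees merges with another. Thus the least mass of a tree not containing $r$ doubles or reaches $\Lambda$. When one tree remains it is optimal, and Lemma 3.1 unwinds the contractions.

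### Gauged graphs

We cannot afford to sort the costs, even approximately. The following weaker information will do.

A *band* is a number $u$, known as a combination of costs. Its *grid* consists of the numbers $j2^iu$, for integers $i$ and $1/\delta\le j<2/\delta$. A graph of maximum degree 4 is *gauged* if each edge has a known *nominal cost* $\hat w$, either zero or a grid point of one of an ordered list of bands, such that:

1. If $\hat w>0$ then $\hat w\le w<(1+\delta)\hat w$.
2. A positive nominal cost in a higher band exceeds $R^2$ times any nominal cost in a lower band.
3. In every strongly connected subgraph with more than $\kappa$ vertices, each edge with $\hat w=0$ has $w<\hat w_{\max}/R$, where $\hat w_{\max}$ is the largest nominal cost in the subgraph.

Subgraphs of gauged graphs are gauged. The proof of the next lemma is deferred to Section 8.

**Lemma 3.2** *Let $G$ have maximum degree 3 and positive generic costs. With $O(N\log h)$ comparisons we can build a gauged graph $G'$ in which each vertex $v$ has copies $v^{\rm in}$ and $v^{\rm out}$, possibly equal. Every path of $G'$ projects to a walk of $G$ of the same cost. Every shortest path of $G$, say from $u$ to $v$, lifts to a path from $u^{\rm in}$ to $v^{\rm out}$.*

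The conditions survive a further infinitesimal increase of the costs, so $G'$ may also be taken to be generic.

Let $K$ induce a strongly connected subgraph of a gauged graph, with $|K|>\kappa$. Its *scale* $s(K)$ is the least $x$ such that the edges with $\hat w\le x$ strongly connect $K$. The scale is positive by condition 3. The *length* $l$ of an edge within $K$ is $\hat w$ if $\hat w$ is in the band of $s(K)$. It is zero if $\hat w$ is zero or in a lower band, and infinite otherwise. Lengths are known multiples of one number, so we can compute with them for free. For edges of finite length,

$$l\le w\le(1+\delta)\,l+2s(K)/R. \tag{1}$$

Edges of infinite length cost more than $R^2s(K)$. The diameter $D(K)$ of $K$ under $l$ lies between $s(K)$ and $Ns(K)$. By (1), the diameter under $w$ is at most $2D(K)$.

## 4 Shortest Paths in a Gauged Graph

Given initial labels, the *distance* of a vertex is the least value of an initial label plus the cost of a path from there to the vertex.

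**Lemma 4.1** *In a gauged graph with $\nu$ vertices and any initial labels, all distances can be found with $O(\nu\log h)$ comparisons.*

**Proof:** We build a hierarchy of overlapping sets, which takes no comparisons, and then traverse it.

*The hierarchy.* The top nodes are the strong components, in topological order. A node with at most $\kappa$ vertices is a leaf. For any other node $K$, let $\lambda=8h^2$. Let $d=d(K)$ be the power-of-two multiple of the band of $s(K)$ that lies in $(D(K)/2\lambda,\,D(K)/\lambda]$. Vertices carry weights, which start at 1. The children of $K$ are listed by $\mathrm{Cover}(K)$, defined as follows using the lengths of $K$.

If the subgraph induced by $X$ has diameter at most $\lambda d/2$, then $\mathrm{Cover}(X)$ lists $X$ alone. Otherwise some out-ball and some in-ball of radius $\lambda d/4$ are disjoint. Take one with at most half the weight of $X$, and let $B_i$ be the concentric ball of radius $id$. No set will ever weigh more than $\nu\le2^h$, so for some $i\le h^2$ the ball $B_{i+1}$ weighs at most $1+1/h$ times as much as $B_i$.

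Recurse on $X\setminus B_i$ and on $B_{i+1}$, quadrupling in both sets the weights of their common vertices. The ball is listed second if it is an out-ball, and first if it is an in-ball.

Suppose $X$ weighs $W$ and $B_i$ weighs $y$. The two parts weigh at most $y(1+4/h)\le2W/3$ and $W-y(1-3/h)$. Since $(1+4/h)(2/3)^{20/h}\le1-3/h$, induction shows that the leaves descending from $X$ weigh at most $W^{1+20/h}$ in total. So all leaves together weigh $O(\nu)$. If $v$ lies in $c(v)$ leaves, then in one of them it has been duplicated at least $\log c(v)$ times. Hence

$$\sum_v c(v)^2=O(\nu). \tag{2}$$

Every internal node has at least two children, so there are $O(\nu)$ nodes.

*The traversal.* To *scan* a vertex is to relax its outgoing edges. A vertex is *pending* if it has not been scanned with its current finite label. The call $\mathrm{Visit}(K,a,b)$ assumes that $K$ has no pending label below $a$. It scans only vertices of $K$ with labels below $b$, and leaves no pending label below $b$ in $K$. Each top node with a finite label is visited once, with $a=-\infty$ and $b=\infty$.

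A leaf runs Dijkstra's algorithm up to $b$. At the first visit to an internal node, let $o$ be the larger of $a$ and the least label in $K$. Cover $[o,o+2D(K)]$ by $O(\lambda)$ consecutive half-open *windows* of width $d$. If $b\le o+2D(K)+d$, put their boundaries on $b+d\mathbb Z$. Otherwise start the first window at $o$.

Each visit then takes, in order, the remaining windows $[a',b')$ with $b'\le b$. For each window it calls $\mathrm{Visit}(\cdot,a',b')$ on the children in order. It skips leaves with no pending label below $b'$, and unvisited internal nodes with no label below $b'$.

No window straddles the $b$ of a later visit. If $K$ and its parent have the same band, then $d(K)$ divides the parent's $d$. If not, the parent's $d$ exceeds $3D(K)$, and the second visit exhausts the windows.

*Correctness.* Fix a window, and call a pending vertex *due* if its label is below $b'$. We claim that visiting the sets listed by $\mathrm{Cover}(X)$ leaves nothing due in $X$. The due vertices created while we handle the second part of $X$ are reached from earlier due vertices by paths of cost, and hence of length, less than $d$.

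For an out-ball, those earlier vertices lie in $B_i$, so the paths stay in $B_{i+1}$. For an in-ball, they lie outside $B_{i+1}$, so the paths avoid $B_i$. In both cases the second part removes every due vertex of $X$, which proves the claim. After the last window, every label in $K$ is at most $o+2D(K)$, so none is pending. This establishes the guarantee of Visit, and at the end all labels are distances.

*Comparisons.* A leaf receives disjoint, increasing intervals, so it scans each of its vertices at most once. By (2) and the degree bound, there are $O(\nu)$ changes to a label or to pending status, even counting each change once per leaf containing the vertex.

Each leaf keeps its pending labels sorted. Split-findmin, applied to the sequence of leaf members, maintains the least labels of the highest unvisited nodes. For each leaf or unvisited child of a visited node, we keep the position of its least relevant label among the parent's windows. A binary search costs $O(\log h)$ per child and per change. These positions determine the whole traversal. $\square$

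Theorem 1.2 follows. Replace each vertex by a zero-cost path, with the incoming edges attached before the outgoing ones, to get maximum degree 3. Then perturb and apply Lemmas 3.2 and 4.1.

## 5 Finding the Nearest Vertices

We now want to pay only for the part of a gauged graph that we explore. In this section some vertices are *final*: their labels are their distances and their edges have been relaxed. Given a bound $\tau$, a vertex is *live* if it is not final and its label $\ell$ is below $\tau$. Its *gap* is $\tau-\ell$.

**Lemma 5.1** *Suppose we are given $\tau$, the set $S$ of live vertices, and an integer $M$. We can make $f\le M$ more vertices final, all at distance below $\tau$, with one of two outcomes.*

- *Success: no live vertex remains. The cost is $O((|S|+f)\log h)$.*
- *Failure: more than $M$ of the initially nonfinal vertices are known to have distance below $\tau$. The cost is $O((|S|+f+M/h)\log h)$.*

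**Proof:** Delete the final vertices, and form a tree whose root has scale $\infty$ and has the strong components as children. A node with at most $\kappa$ vertices is a leaf. The children of any other node $K$ are its strong components under the edges with $\hat w<s(K)$. Children are always in topological order.

The procedure $\mathrm{Clear}(K)$ runs Dijkstra's algorithm on the live vertices if $K$ is a leaf. Otherwise it performs *ball steps*, described below, as long as some live vertex of $K$ has gap above $s(K)$. It then clears, in order, the children that have live vertices. We call Clear on the root, and report failure whenever $f$ would exceed $M$.

During $\mathrm{Clear}(K)$, each proper ancestor $A$ satisfies an invariant: its live vertices have gap at most $s(A)$, and none lies in a child preceding the one that contains $K$. Scans in $K$ preserve this, because an edge back to an earlier child costs at least $s(A)$.

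Now take a shortest path of cost below $\tau$ to a nonfinal vertex of $K$. Its part after the last final vertex starts at a live vertex. We claim this part lies in $K$. Otherwise let $A$ be the lowest ancestor containing it. Its edges cost less than $s(A)$, so it can only move forward among the children of $A$. It starts no earlier than the child containing $K$ and ends there, so it lies in that child, a contradiction. Thus distances below $\tau$ can be computed within $K$.

*Recording gaps.* The internal nodes other than the root fall into vertical *chains*, according to $\lfloor\log|K|\rfloor$. The *entry nodes* of a vertex are its lowest ancestors in the at most $h$ chains it meets.

Whenever a live vertex receives a label, binary search finds its highest entry node $A$ with gap above $s(A)/2$. If there is one, we make a *record* of the vertex and this gap, which lasts until the vertex is final.

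- If the gap is at most $Rs(A)$, we locate it on the grid of $s(A)$ and call the record *measured*.
- Otherwise the record is *deep* in the chain of $A$. Each chain maintains its *leader*, the deep record of largest gap.

A record costs $O(\log h)$, and a vertex has at most five. A deep record shows that all of $A$, and so the bottom node of the chain, has distance below $\tau$. If that bottom node has more than $M$ vertices, we report failure.

During $\mathrm{Clear}(K)$, a live vertex of $K$ with gap above $s(K)/2$ has a record that is measured or is deep in the chain of $K$. A deep record at a proper ancestor would violate the invariant, and for the same reason all deep records of this chain lie in $K$. A measured gap from another band is either below $s(K)/R$ or above $Rs(K)$. So the loop test needs only the leader's gap.

To test the leader cheaply, we locate its gap among the scales of the next $h$ nodes on the chain. We repeat this every $h$ nodes and whenever the leader changes. A chain with bottom node $Y$ has at most $|Y|$ nodes. Apart from changes of leader, the tests therefore cost $O((1+|Y|/h)\log h)$.

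If a chain ever has a leader, then $Y$ is entirely final when the loops on the chain end. Indeed, $Y$ lies in the leader's entry node $A$, all of whose vertices are more than $s(A)$ below $\tau$. Finished chains that had leaders thus have disjoint bottoms, of total size at most $f$. At a failure, the unfinished ones have bottoms of total size $O(M)$, one in each size class.

*The ball step.* Let $g>s(K)$ be the largest gap in $K$. Locate the leader's gap on the grid of $s(K)$, within the range from $s(K)/2$ to $Rs(K)$. If $g>Rs(K)$, all of $K$ has distance below $\tau$, and we let $U=U'$ be its nonfinal part.

Otherwise, round to this grid the leader and the measured records in $K$ that have gap above $s(K)/2$. Let $\hat g$ be the largest rounded gap. For nonfinal $v\in K$ put $\gamma(v)=\tau-\operatorname{dist}(v)$. Let $\hat\gamma(v)$ be the maximum, over these records, of the rounded gap minus the length of a shortest path in $K$ from the record's vertex to $v$. The values $\hat\gamma$ are known for free. We have

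$$|\hat\gamma(v)-\gamma(v)|\le2\delta g\quad\text{whenever either value exceeds } g/2. \tag{3}$$

Both directions follow from (1), except when the shortest path to $v$ starts at a deep record other than the leader. In that case the two records lie in a common entry node of scale below $g/R$. Starting from the leader instead loses at most $Ng/R\le\delta g$.

For $0\le i\le h+1$, let $U_i$ be the set of nonfinal $v\in K$ with $\hat\gamma(v)\ge(3/4-5i\delta)\hat g$. These sets are nonempty, and by (3) their members have distance below $\tau$. Choose $i$ with $|U_{i+1}|\le2|U_i|$, and let $U=U_i$ and $U'=U_{i+1}$. Since $\gamma$ does not increase along a shortest path, (3) shows that the nonfinal part of each shortest path to $U$ lies in $U'$.

In either case, report failure if $f+|U'|>M$. Otherwise apply Lemma 4.1 to $U'$ with the current labels, and make $U$ final. This costs $O(|U|\log h)$.

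If a leader becomes final, the other deep records of its chain are within length $Ng/R$ of it, or lie in $K=U'$ up to final vertices. Their nonfinal vertices are therefore in $U'$, and a new leader is found with $O(|U'|)$ comparisons. $\square$

The bound $\tau$ in Lemma 5.1 must be supplied in advance. We remove this requirement by observing that even a failed attempt makes permanent progress.

**Lemma 5.2** *In a gauged graph with generic costs and at most $b$ generic initial labels, the $b$ nearest vertices and their distances can be found with $O(b\log h)$ comparisons.*

**Proof:** Let $b_j=h^{3j+3}$, $M_j=hb_j$ and $Q_j=4h^2b_j$. A call at level $j$ receives a bound $\tau$ and the set $S$ of live vertices, with $|S|\le b_j$.

At level 0 it runs Dijkstra's algorithm until no live vertex remains or $Q_0$ vertices have become final.

At a higher level it applies Lemma 5.1 with $M=M_j$. On failure it puts the live vertices in a pool with block size $b_{j-1}$. It then repeatedly pulls a block and recurses on it, using the block's boundary as the bound. It stops when the pool is empty or $Q_j$ vertices have become final during the call.

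On return, a call prepends its pool to its caller's. At level 0 it inserts its live vertices there instead. A label that is not live for the current call goes to the innermost pool whose bound exceeds it.

A call makes at most $2Q_j$ vertices final, so each pool has $h^{O(1)}$ blocks and an insertion costs $O(\log h)$. Suppose $F$ vertices become final altogether. Calls at level 0, and calls in which Lemma 5.1 succeeds, pay for $S$ out of their own final vertices. The total cost is thus $O(\log h)$ times the sum of $F$ and the values $b_j$ of the failed calls.

Say that a vertex is *passed* once its distance is below every nonfinal label. A call that leaves no live vertex passes everything it made final. So a final vertex that is not yet passed came from Lemma 5.1 in a call that stopped at its quota. Such a call, at level $i$, contributes at most $M_i=Q_i/4h$ of them. There are at most $h$ levels. Hence every call passes at least three quarters of the vertices it makes final.

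It follows that a failed call at level $j$ passes at least $M_j$ vertices, whether it finishes or stops at its quota. Calls at one level pass disjoint sets, so the values $b_j$ sum to at most $F/h$ per level. The total cost is $O(F\log h)$.

If $b<Q_0$, use Dijkstra's algorithm. Otherwise take the largest $J$ with $Q_J\le b$, and put the labeled vertices in a pool with block size $b_J$ and a sufficiently large bound. Make calls at level $J$ until $2b$ vertices are final or the pool is empty. Then $F\le4b$, and the passed vertices include the $b$ nearest, which we select in $O(b)$ comparisons. $\square$

## 6 The Algorithm

Let $t=\lceil h^{1/3}\rceil$. We first perform rounds with limit $h^{10}$, using Dijkstra's algorithm, until all trees not containing $r$ have at least this mass. There are $O(\log h)$ such rounds, each costing $O(m\log h)$.

The remaining rounds form $O(h/t^2)$ *epochs*. An epoch begins with all those trees having mass at least $M$, where $M$ is initially $h^{10}$, and proceeds as follows.

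1. Delete loops, convert the current graph to a graph $G_0$ of degree 3, and gauge it by Lemma 3.2.
2. Perform $t^2$ rounds with limit $2^{t^2}M$, finding each ball by Lemma 6.1 below.
3. Replace $M$ by $2^{t^2}M$.

In $G_0$, each edge $e$ has a midpoint $z_e$. The midpoints of the edges entering $v$ lead to $v$ through a balanced binary tree of cost zero. The $D$ edges leaving $v$ are divided by rank into blocks of size $\lceil D/h^3\rceil$. They hang, block after block, from a path that starts at $v$. Costs on this path place each attachment point at distance from $v$ equal to the least cost in its block. The edge from there to $z_e$ carries the rest of $w(e)$. The conversion takes $O(m\log h)$ comparisons.

A vertex is *dynamic* if it was formed by a contraction in the current epoch, and *static* otherwise. When a ball is contracted, the surviving edges out of its static vertices are divided arbitrarily into *groups* of size $M$, the last possibly smaller. Each group is divided by rank into *packets* of size $B=M/h^3$, the last possibly smaller. This costs $O(\log h)$ per edge per epoch.

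Later contractions shift all costs in a group equally and remove its cheapest edges, so the packets stay in order. We retain unspent loops until the epoch ends. We also remember the cheapest edge of each packet, recomputing it when some of the packet's edges are spent.

### The search graph

To find the ball of a tree $T$ we search the following graph. Its *ordinary* part $\Gamma$ is an induced subgraph of the gauged graph. It consists of the copies of the gadgets of the static vertices of $T$, and of $z_e$ for all $e$ with tail in $T$.

There are also *special* nodes: one for each dynamic vertex and each packet in $T$, a source and a target. They are connected as follows.

- A dynamic vertex has an edge to each of its packets, at the packet's least cost.
- A packet has an edge to $z_e^{\rm in}$ for each of its edges $e$, at the rest of the cost of $e$.
- If the head of $e$ is dynamic and in $T$, then $z_e^{\rm out}$ has a free edge to it. If the head is outside $T$, then $z_e^{\rm out}$ has a free edge to the target.
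- The source has a free edge to $c$, or to $c^{\rm in}$ if $c$ is static.

Distances up to $\beta$ are correct in this graph, where we read the distance of a static vertex $v$ at $v^{\rm out}$. They are not too small, by projection.

To see that they are not too large, take a shortest path of the current graph and cut it at its dynamic vertices. Replace each piece, from its first midpoint (or from $c$) onward, by a shortest path of $G_0$. Contractions never raise costs, so this gives a walk of the current graph that is no longer than the original. Stop the walk if it leaves $T$, and cut it again at its dynamic vertices. Its pieces are now subpaths of shortest paths of $G_0$, so they lift to $\Gamma$.

**Lemma 6.1** *Let a graph consist of a gauged part $\Gamma$ and some special nodes, including a source and a target, with nonnegative costs. Suppose that:*

- *each vertex of $\Gamma$ has at most one edge to a special node;*
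- *each special node has at most $B$ edges into $\Gamma$, where $B\ge h$;*
- *$|\Gamma|/B$ and the number of special nodes are $2^{O(t^2)}$.*

*Let $\sigma$ vertices of $\Gamma$ and $P$ special nodes be no farther from the source than the target is. Let $\eta$ edges join special nodes. Then the target's distance, and all smaller distances, can be found with $O((\sigma+PB)\,t\log h+\eta)$ comparisons.*

**Proof:** Perturb the costs. Special nodes are kept in a Fibonacci heap [FT87] and are *released* in order of distance, which advances a *clock*. Releasing a node relaxes its edges to special nodes. It also creates an *item*, a vertex with a tentative distance, for each of its edges into $\Gamma$. We stop when the target is released.

Let $b_i=2^{ti}B$ and $K_i=tb_i$. We count *work* as $B$ for each release and 1 for each other item created. A call at level $i$ receives a bound $\tau$ and a set $S$ of at most $b_i$ items below $\tau$, which it holds until it returns.

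1. *Forecast.* Ignoring special nodes and vertices marked *dead*, find the vertices of $\Gamma$ whose distance from $S$ is below $\tau$. If there are more than $K_i$, keep the nearest $K_i$ and lower $\tau$ to the next distance. Call this set $F$. Use its values to update global labels $\ell$ and the heap keys. By Lemma 5.2 and doubling, this costs $O((|S|+|F|)\log h)$.
2. *Advance.* At level 0, release the least node in the heap if its key is below $\tau$, and otherwise set the clock to $\tau$. At a higher level, start an empty pool with block size $b_{i-1}$. Repeatedly pull a block and recurse with its boundary. If the pool is empty, recurse with the empty set and $\tau$. Stop when the clock reaches $\tau$ or $K_i$ work has been done in this call.
3. *Commit.* Mark dead each $v\in F$ whose forecast value is below the clock. If that value equals $\ell(v)$ and $v$ is not yet *settled*, settle it: create an item for each outgoing edge in $\Gamma$ whose resulting value is at least the clock. Discard the items of $S$ below the clock. Prepend the pool to the caller's, and put back the rest of $S$.

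New and returned items go to the innermost pool whose call has a bound above them. The top call has $S=\emptyset$, a sufficiently large bound, and a level $J=O(t)$ whose quota cannot be reached. When the target is released, all active calls commit.

*Correctness.* Let $v$ be an unsettled vertex of $\Gamma$ whose shortest path has no unreleased special node. We maintain the following invariant: after the last special node, this path contains an item with exact value, which is in a pool or is held by an active call.

Pool values are at least the innermost bound. So if $\operatorname{dist}(v)$ is below that bound, the item is held by some call. No vertex between the item and $v$ was dead when that call began, so its forecast contains $v$ with the exact value. Two things follow. Special nodes are released in the right order with exact keys, and vertices are settled only with exact labels.

A release establishes the invariant for the paths it completes. A commit may discard the item on the path to some unsettled $v$. Then the vertices after that item with distance below the clock are in $F$ with exact values, and are now settled. The last of them has created an exact item for its successor, now or earlier. That item is not below the clock, so it has not been discarded, and the invariant is preserved.

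*Comparisons.* The total work is $E\le4\sigma+PB$. A call at level $i$ does $O(K_i)$ work, and its pool contains only items created during the call. So pools have $O(t2^t)$ blocks, and inserting an item costs $O(t)$. Putting back $S$ costs $O(K_i)$. It remains to pay for this and for the forecasts.

Suppose a call ends with the clock at its bound. Then all of $F$ dies, so these forecasts have total size at most $\sigma$ per level. Either all of $S$ is discarded, or $\tau$ was lowered and $|F|=K_i$ pays for $S$.

Any other finished call costs $O(K_i\log h)$ and was cut short. At level 0 it ended with a release, and $K_0=tB$. At a higher level it did $K_i$ work, so these calls cost $O(E\log h)$ per level.

A call at level $i$ that is active at the end has nonempty $S$ only if its first sibling was cut short. Hence these calls cost $O((E+tB)\log h)$ together.

A call with empty $S$ that reaches its bound is its parent's last child. Such calls add $O(t)$ comparisons per other call, which the charges above cover. Finally, the heap costs $O(Ph+\eta)$. Summing over the $O(t)$ levels gives the bound. $\square$

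## 7 Counting Comparisons

Consider one search, in a tree of mass $Z<2^{t^2}M$, and suppose it spends $a$ edges. The tree was formed from at most $Z/M$ of the trees present when the epoch began. Each contraction is followed by a merge, so it has undergone at most $2Z/M$ contractions in this epoch. It therefore has $O(Z/M)$ dynamic vertices and groups, and $O(h^3Z/M)$ packets. Lemma 6.1 applies, with $\eta=O(Z/h^3)$.

In each group, every released packet except possibly the first and the last has $B$ spent edges. Hence

$$PB=O(a+Z/h^3).$$

The same quantity pays for recomputing packet minima.

On the outgoing path of a static vertex, the search reaches the spent edges and at most one further block. In an incoming tree, each spent edge accounts for the $O(\log h)$ nodes above it that have height at most $3\log h$. The higher nodes number $O(Z/h^3)$ in all. Thus

$$\sigma=O(a\log h+Z/h^3).$$

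Every edge is spent at most once in the whole algorithm. The masses in a round sum to at most $2m$, and there are $O(h)$ rounds. So all searches together cost $O(mt\log^2h)$.

Converting, gauging and forming packets cost $O(m\log h)$ per epoch. Over $O(h/t^2)=O(t)$ epochs this is $O(mt\log h)$. The initial rounds cost $O(m\log^2h)$. Since $h=O(\log n)$, this proves Theorem 1.1, given Lemma 3.2.

## 8 Gauging a Graph

We now prove Lemma 3.2. Let $\mu(u,v)$ be the least $x$ such that $u$ and $v$ are strongly connected by edges of cost at most $x$. Write $\mu(e)$ for its value on the ends of $e$. Edges with $\mu(e)=\infty$ lie on no cycle and receive nominal cost zero. The other edges are the keys of a plan.

### The plan

Each call of the plan has an interval $I=[lo,hi)$, starting with $[0,\infty)$. A cut divides $I$ at the least key of the larger half.

The *blobs* of $I$ are the strong components of the edges cheaper than $lo$. A blob with at least $k$ vertices is a *hub*. The edges with $\mu(e)\in I$ fall into *pieces*: two of them are in the same piece if they touch a common blob that is not a hub, and we take the transitive closure. Each piece of a call lies within a piece of its parent.

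We consider only pieces of the root and pieces lying within an active piece of the parent. Such a piece is *dropped* if it has fewer than $k$ edges and touches at most one hub. Otherwise it is *active*. A call discards the keys that are not in active pieces, and it stops if at most one key remains.

These decisions depend only on earlier cuts. Each edge of an active piece is either a key of the call or is already known to cost less than $lo$ or at least $hi$. So the cut tells us which active edges lie below the dividing value. A dropped piece, here or in any descendant call, is attached to the other edges with $\mu\in I$ through at most one blob. It therefore cannot affect strong connectivity among the blobs that active edges touch. We can thus compute the pieces of both children, the vertex sets of their non-hub blobs, and which of their edge ends share a hub.

**Lemma 8.1** *The plan has $2^{O(N\log h)}$ possible traces.*

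**Proof:** For each key $e$, let $A(e)$ be the last call in which the edge $e$ lies in an active piece, if there is one. Given $A(e)$, the depth and side of the last cut in which $e$ takes part need $O(\log h)$ more bits. These data determine the trace. So it suffices to encode the addresses of the calls $A(e)$, each of which has at most $h$ bits.

The strong components at all thresholds form a laminar family. Its maximal members with fewer than $k$ vertices are the *cells*, and its minimal members with at least $k$ vertices are the *cores*. Both kinds are connected in $G$, so $O(N)$ bits describe them.

For each cell, list its incident edges in order of $\mu$ and link consecutive ones. This takes $O(\log k)$ bits per edge. Mark each link with the depth of the last call whose interval contains both values of $\mu$. The links marked at least $j$ divide the edges into *$j$-classes*. Every piece at depth $j$ lies in one $j$-class, since every non-hub blob lies in a cell. For each $j$ and each $j$-class of at least $k$ edges, write down the address of its call. This takes $O(h\cdot(N/k)\cdot h)=O(N)$ bits.

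Next we assign to each vertex $v$ that ever joins a hub a core $c(v)$ inside the first hub containing it. A vertex of a core is assigned that core. In any other hub of the laminar family, each vertex belonging to no smaller hub points to a neighbor in the hub that is closer, ignoring directions, to a smaller hub. Following the pointers reaches a core. This takes $O(N)$ bits.

Write down a minimum spanning forest of the cores under $\mu$, and for each of its edges the address of the last call containing its value. This takes $O(hN/k)$ bits. Since $\mu$ is an ultrametric, it determines that address for every pair of cores.

Finally, for each $e$ write down the depth $j$ of $A(e)$. If the $j$-class of $e$ has at least $k$ edges, we already have the address. Otherwise the piece of $e$ is small and active, so it has edge ends $u,u'$ in different hubs. We name them within the $j$-class using $O(\log k)$ bits. These hubs are separate at $lo$ and joined below $hi$, so $\mu(c(u),c(u'))$ lies in the interval of $A(e)$. That gives the address. $\square$

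By Lemma 2.1 we learn the trace with $O(N\log h)$ comparisons. The dividing values are then found bottom-up with $O(N)$ more.

### Nominal costs

The dividing values, together with the keys that remain when a call stops, are the *anchors*. Their order is known. Start a new band wherever the ratio of consecutive anchors exceeds $R^{2k+5}$, and use the least anchor of each band as its number $u$. Locate each anchor on its grid by binary search from the previous one.

Every anchor key is *measured*. A key discarded at $[lo,hi)$ is also measured if $w<R^{k+1}lo$ or $w\ge hi/R^2$. We round each measured key down to the grid of the anchor it is near, by another binary search, and this is its nominal cost. Each search covers $h^{O(1)}$ grid points. Conditions 1 and 2 hold.

An unmeasured key $e$ discarded at $[lo,hi)$ falls into one of three cases.

- If $\mu(e)<lo$, its ends are joined by a path costing less than $N\cdot lo<w(e)$. Delete it.
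- If $\mu(e)\ge hi$, give it nominal cost zero.
- If $e$ lies in a dropped piece $Q$, give it nominal cost zero, unless it is deleted below.

Let $V(Q)$ be the union of the non-hub blobs of a dropped piece $Q$. It has fewer than $2k^2$ vertices. Suppose $Q$ touches a hub $Z$. Since $Q$ has fewer than $k$ edges, there is a value $\theta=R^i\,lo$ with $0\le i\le k$ such that no edge of $Q$ has cost in $[\theta,R\theta)$. We find it with $O(\log k)$ comparisons per edge.

Let $Z^+$ consist of $Z$ and the blobs that are strongly connected to it by edges of $Q$ cheaper than $\theta$. Distances within $Z^+$ are below $N\theta$. Delete the unmeasured keys of $Q$ with both ends in $Z^+$, and let $Y(Q)=V(Q)\setminus Z^+$.

A path that leaves $Z^+$ by an edge of $Q$, stays in $Y(Q)$, and returns by an edge of $Q$ must use an edge of $Q$ costing at least $\theta$. That edge costs at least $R\theta$. Therefore no shortest path makes such a detour.

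The sets $Y(Q)$ are disjoint. A vertex of $V(Q)$ first joins a hub at a threshold inside the interval of $Q$. So two such pieces sharing a vertex have nested intervals, and then one piece lies within the other. Pieces within a dropped piece are not considered, so the two are equal.

Replace each vertex $v$ of each $Y(Q)$ by $v^{\rm in}$ and $v^{\rm out}$, joined by an edge $(v^{\rm in},v^{\rm out})$ of true and nominal cost zero. An edge within $Y(Q)$ is copied once between the in-copies and once between the out-copies. Every other edge has one copy. It leaves $Y(Q)$ from an in-copy if it belongs to $Q$, and from an out-copy otherwise. It enters $Y(Q)$ at an out-copy if it belongs to $Q$, and at an in-copy otherwise.

This is $G'$, and its maximum degree is 4. A passage through $Y(Q)$ lifts unless it both enters and leaves by edges of $Q$. So every shortest path lifts.

It remains to check condition 3. Let $H$ be a strongly connected subgraph of $G'$ with more than $\kappa$ vertices. Suppose it contains a copy of an unmeasured key $e$ that was discarded at $[lo,hi)$. We claim that $H$ has an edge of cost at least $hi$.

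If not, all edges in the projection of $H$ have $\mu<hi$, so $e$ lies in a dropped piece $Q$. Moreover, every edge of the projection that leaves a blob of $V(Q)$ belongs to $Q$. If $Q$ touches no hub, then $H$ projects into $V(Q)$. If it touches one, then $e$ has an end in $Y(Q)$. No edge of $H$ enters the in-copy of $Y(Q)$ from outside it, and none leaves the out-copy, so $H$ lies within one of the two. In both cases $H$ has at most $4k^2=\kappa$ vertices, a contradiction.

Since $w(e)<hi/R^2$, the costliest edge of $H$ is measured and costs more than $R^2w(e)$. Condition 3 follows, and Lemma 3.2 is proved. $\square$

## 9 Conclusion

Our bound for directed spanning trees falls short of linear, and we see no reason to think that $1/3$ is the right exponent. It has a single source, which is that contractions change the costs and force us to gauge the graph again. If a gauge could be maintained through all the rounds at a total cost of $m(\log\log n)^{O(1)}$, Lemma 5.2 should bring the whole algorithm within the same bound. Whether Theorems 1.1 and 1.2 can be matched in running time is also open.
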